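# Covert Cycle Stealing in an M/M/1 Queue with a Busy/Idle Monitor: FIFO versus Processor Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willie sends a Poisson stream of jobs, at rate $\lambda$, to a single server, and Alice wants her own jobs served without his noticing. Jiang, Nain and Towsley found the covert throughput of a policy that uses Willie's idle periods. That policy fails if Willie can also see whether the server is busy. We find how many jobs Alice can covertly insert, with high probability, over $n$ busy periods against such a Willie. Service times are exponential, with rate $\mu_1>\lambda$ for Willie and $\mu_2$ for Alice. She may use any causal randomized policy that does not see job sizes.

Under FIFO the answer is $\Theta(n^{1/(2+b)})$, $\Theta((n/\log n)^{1/(2+b)})$ or $\Theta(n^{1/(\mu_1/\mu_2+b)})$, according as $\mu_1$ is below, at or above $2\mu_2$. Here $b=\log(1/\rho)/\log(1+\rho)$ and $\rho=\lambda/\mu_1$.

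Under processor sharing the answer is subpolynomial and has a different phase transition. Its logarithm is $\Theta((\log\log n)^2)$, $\Theta((\log\log n)^3)$ or $\Theta((\log n)^\gamma(\log\log n)^{1-\gamma})$, according as $\mu_2$ is below, at or above $\mu_1-\lambda$, for an explicit $\gamma\in(0,1/2)$.

**Keywords:** Cycle stealing; Covertness; FIFO; Processor sharing.

## 1 Introduction

Willie sends jobs to a single server, and Alice would like the same server to process her jobs without Willie finding out. Jiang, Nain and Towsley [5] introduced this problem as *covert cycle stealing*. They let Willie observe the arrival and departure times of his own jobs. They analyze a policy in which Alice inserts a job, with small probability, when one of his busy periods ends. For a first-in first-out (FIFO) queue with exponential service times, the covert throughput of that policy over $n$ busy periods has order $\sqrt n$, $\sqrt{n/\log n}$ or $n^{\mu_2/\mu_1}$, according as Willie's service rate $\mu_1$ is below, at or above twice Alice's rate $\mu_2$.

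Willie detects the first such insertion if he can also see whether the server is busy, as a utilization monitor would allow. Section 3 of [5] raises this case and explains why inserting during busy periods is risky: under FIFO, any job of Alice may turn out to be the last one in its busy period. The authors give no throughput bound for this case, and they consider other disciplines very difficult. We ask how much of their result survives the monitor, and how the answer depends on the discipline.

We keep Poisson arrivals and exponential service times, and allow Alice any causal randomized policy that does not see job sizes. We prove matching achievability and converse results for two disciplines.

Under FIFO, Alice still gets a power of $n$ by placing her jobs behind long queues. The phase transition of [5] remains, but the exponent now depends on the load. We find the throughput up to a constant factor in all three regimes.

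Under processor sharing (PS), no policy gets a power of $n$. Alice can nevertheless beat every power of $\log n$. When Willie's queue is close to emptying, she floods the server, which slows his jobs and lets his queue build up again. We find the logarithm of the throughput up to a constant factor. It has a phase transition at $\mu_2=\mu_1-\lambda$.

For example, when $\mu_1=\mu_2=2\lambda$ the throughputs are as follows.

| Setting | Covert throughput |
|---|---|
| FIFO, no monitor, policy of [5] | $\Theta(\sqrt n)$ |
| FIFO, monitor, best policy | $\Theta(n^{0.269\ldots})$ |
| PS, monitor, best policy | $\exp\Theta\big((\log n)^{1/3}(\log\log n)^{2/3}\big)$ |
| PS, monitor, one Alice job at a time | $O((\log n)^2)$ |

Section 2 reviews earlier work and Section 3 gives the model. Alice's two policies appear in Section 4 and the results in Section 5. Section 6 collects tools, Sections 7–9 give the proofs, and Section 10 concludes. Four computations are deferred to appendices.

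Throughout, logarithms are natural, $x^+=\max(x,0)$, and $n$ is large. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $\lambda,\mu_1,\mu_2$. They never depend on $n$ or on Alice's policy.

## 2 Related work

Our covertness criterion comes from the square root law of Bash, Goeckel and Towsley [1]. Soltani et al. [11] proved such a law for inserting packets into a stream.

The closest work is [5], from which we take the model, the reconstructed service times and the use of the Hellinger distance. The estimate (4) below is in substance theirs. It concerns the detection of a sparse mixture, a problem treated in general by Cai and Wu [3].

Other work on covert queueing gives Willie summary statistics and takes the extra traffic to be Poisson. Yardi and Bodas let him see the number of jobs in each busy period or its length [12], or the state of a bufferless server at arrival times [13]. Sahithi, Yardi and Ravi [9] obtain square root laws, with constants, for both busy period statistics. In our model Willie can compare the server's state with his own queue at all times, so one job can prove that Alice is present. We know of no earlier throughput bound for this model.

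Santi, Chen and Gündüz [10] prove a square root law for history-dependent attacks on finite Markov decision processes under a Kullback–Leibler constraint. That constraint excludes any action that may produce an observation impossible under the null hypothesis. In our model every insertion carries such a risk.

Our proofs use three classical ideas: Page's cumulative sum statistic [8], Lenglart's domination inequality [7], and the time change that turns a PS queue into a branching process (see Grishechkin [4]).

## 3 Model and Background

We make the following assumptions.

1. Willie's jobs arrive as a Poisson process of rate $\lambda$ to a unit-speed server that is initially empty.
2. Job sizes are independent of each other and of Willie's arrivals. They have pdf $g_1(x)=\mu_1e^{-\mu_1x}$ for Willie and $g_2(x)=\mu_2e^{-\mu_2x}$ for Alice, and $\rho:=\lambda/\mu_1<1$.
3. The discipline is FIFO or PS. Under PS all jobs present share the server equally. No job can be withdrawn.
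4. Alice sees all arrivals and departures as they happen, but not job sizes. Using this history and private randomness, she may insert jobs at any times, finitely many in each bounded interval. Her policy may depend on $n$ and on the rates.
5. Willie sees his own arrivals and departures. He also sees, at all times, whether the server is busy.

The *level* is the number of Willie jobs in the system. As in [5], a *Willie busy period* (W-BP) is a maximal interval on which the level is positive. Willie observes the system up to and including the end of the $n$-th W-BP. Alice is *exposed* if, within this window, the server is busy while the level is zero. Let $N$ be the number of jobs she inserts in the window. If she is not exposed, all of them are completed.

Under $H_0$ Alice inserts nothing, and under $H_1$ she follows her policy. We write $\mathbb P_0,\mathbb E_0$ under $H_0$ and $\mathbb P,\mathbb E$ under $H_1$. Let $T_V$ be the total variation distance between the two laws of Willie's observation. The least possible sum of his false alarm and missed detection probabilities is $P_{FA}+P_{MD}=1-T_V$. A policy is *$\epsilon$-covert* if $T_V\le\epsilon$. For $\epsilon\in(0,1/2)$ the *covert throughput* is

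$$T_\epsilon(n)=\sup\{x:\ \text{some $\epsilon$-covert policy has }\mathbb P(N\ge x)\ge1-\epsilon\}.$$

In [5] throughput is measured by $\mathbb E[N]$, and our achievability results carry over to that measure. No converse for $\mathbb E[N]$ can cover all policies, since Alice could insert arbitrarily many jobs with probability $\epsilon$ and none otherwise (compare [10, Theorem 5]).

For every detector and every $x$,

$$\mathbb P(N>x)\le T_V+P_{FA}+\mathbb P(N>x,\ \text{no alarm}).\tag{1}$$

Each of our converses bounds the last two terms with a detector that does not depend on Alice's policy.

## 4 Two Insertion Policies

Both policies act only at a prescribed high level. For a level $k$, put

$$m(k)=\big\lfloor n(1-\rho)\rho^{k-1}/2\big\rfloor .$$

### 4.1 The Insert-Behind-Long-Queue policy

Under FIFO, a job placed behind $k$ Willie jobs exposes Alice only if all $k$ leave before Willie's next arrival. This has probability at most $(1+\rho)^{-k}$. On the other hand, only about $n\rho^k$ arrivals reach level $k$, so a large $k$ leaves her few service times among which to hide. The level must balance these two effects.

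*Alice's strategy (IBLQ).* Fix a level $k_*$ and a probability $q$. Call a Willie arrival *marked* if it raises the level to $k_*$. Just after each of the first $m(k_*)$ marked arrivals, Alice independently inserts one job with probability $q$.

### 4.2 The Hold-and-Release policy

Under PS, let $k$ be the level and $j$ the number of Alice jobs present. Willie's jobs leave at rate $\mu_1k/(k+j)$ and hers at rate $\mu_2j/(k+j)$. By making $j$ large she can almost stop his departures. She must, however, get all her jobs out before his queue empties.

*Alice's strategy (HR).* Fix integers $k_0<R$ and a probability $q$. In each of the first $m(k_0)$ W-BPs that reach level $k_0$, Alice independently starts an *attack* with probability $q$ when that level is first reached. An attack is a sequence of rounds. Each round begins at level $k_0$ and has two phases.

- *Hold.* She raises $j$ to $R$ and replaces each of her departing jobs at once, until the level reaches $2k_0$. If the level reaches $0$ first, she is exposed and stops.
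- *Release.* She inserts nothing. If $j$ reaches $0$ before the level returns to $k_0$, the attack has *succeeded*, and she does nothing more in this W-BP. Otherwise a new round begins.

## 5 Main Results

Assumptions 1–5 are in force. For FIFO, set $r=\mu_1/\mu_2$ and

$$b=\frac{\log(1/\rho)}{\log(1+\rho)},\qquad
t_n=\begin{cases}n^{1/(2+b)}&\text{if }\mu_1<2\mu_2,\\ (n/\log n)^{1/(2+b)}&\text{if }\mu_1=2\mu_2,\\ n^{1/(r+b)}&\text{if }\mu_1>2\mu_2.\end{cases}$$

**Proposition 5.1 (Covert throughput and converse under FIFO).** *Under FIFO, $T_\epsilon(n)=\Theta(t_n)$ for every fixed $\epsilon\in(0,1/2)$. More precisely, the following hold for large $n$.*

*(a) For every $\epsilon>0$ there is $c_\epsilon>0$ such that an IBLQ policy is $\epsilon$-covert and has $\mathbb P(N\ge c_\epsilon t_n)\ge1-\epsilon$.*

*(b) For every $\delta>0$ there is $C_\delta$ such that every policy has $\mathbb P(N>C_\delta t_n)\le T_V+\delta$.*

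**Remark 1.** Setting $b=0$ in $t_n$ gives the three orders of [5], so $b$ measures what the monitor costs Alice. It tends to $0$ as $\rho\to1$ and to infinity as $\rho\to0$.

For PS, set $\nu=\mu_1-\lambda$, $a=\mu_2/\nu$ and $\ell=\log\log n$. When $a>1$, set $\gamma=(a-1)/(2a-1)\in(0,1/2)$. Let

$$s_n=\begin{cases}\ell^2&\text{if }\mu_2<\mu_1-\lambda,\\ \ell^3&\text{if }\mu_2=\mu_1-\lambda,\\ (\log n)^\gamma\,\ell^{1-\gamma}&\text{if }\mu_2>\mu_1-\lambda.\end{cases}$$

**Proposition 5.2 (Covert throughput and converse under PS).** *Under PS, $\log T_\epsilon(n)=\Theta(s_n)$ for every fixed $\epsilon\in(0,1/2)$. More precisely, there are $c,C>0$ for which the following hold.*

*(a) An HR policy has $T_V\to0$ and $\mathbb P(N\ge e^{cs_n})\to1$.*

*(b) Uniformly over all policies, $\mathbb P(N>e^{Cs_n})\le T_V+o(1)$.*

**Proposition 5.3 (One job at a time).** *Under PS, restrict Alice to policies that never have more than one of her jobs in the system. Then $T_\epsilon(n)=O((\log n)^a)$ for every fixed $\epsilon\in(0,1/2)$.*

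**Remark 2.** It is conjectured in [5] that batches can only hurt Alice in the FIFO queue without a monitor. In the monitored FIFO queue, Proposition 5.1 shows that they gain her at most a constant factor. In the monitored PS queue, keeping many jobs in the system gains her more than any power of $\log n$.

## 6 Preliminary results

Under $H_0$ the level is an M/M/1 queue length process for both disciplines. We use three standard facts about it.

- **(F1)** A W-BP reaches level $k$ with probability at least $(1-\rho)\rho^{k-1}$. Hence, if $m(k)\to\infty$, at least $m(k)$ of the $n$ W-BPs reach level $k$ with probability tending to one.
- **(F2)** The expected number of arrivals in a W-BP that raise the level to $k$ is $\rho^{k-1}$.
- **(F3)** A W-BP lasts longer than $x$ with probability at most $Ce^{-cx}$.

**Lemma 6.1.** *Let the law $Q$ have density $1+\psi$ with respect to the law $P$, and let $q\in[0,1]$. The squared total variation distance between $P^{\otimes m}$ and $((1-q)P+qQ)^{\otimes m}$ is at most $m\,\mathbb E_P\min(q^2\psi^2,q|\psi|)$.*

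*Proof.* Let $H=\frac12\mathbb E_P(\sqrt{1+q\psi}-1)^2$. By the Hellinger bounds recalled in [5, Section 4.2], the squared distance is at most $2(1-(1-H)^m)\le2mH$. Finally, $(\sqrt{1+y}-1)^2\le\min(y^2,|y|)$ for $y\ge-1$. ∎

The next lemma is a simple form of Lenglart's inequality.

**Lemma 6.2.** *Let $X_i\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$. For $x\ge0$ and $y>0$,*

$$\mathbb P\Big(\exists m:\ \sum_{i\le m}X_i\le x,\ \ \sum_{i\le m}\mathbb E[X_i\mid\mathcal F_{i-1}]\ge y\Big)\le\frac{x+1}{y}.$$

*Proof.* Stop when the first sum first exceeds $x$. The two stopped sums have the same expectation, which is at most $x+1$. Apply Markov's inequality to the second. ∎

## 7 Proof of Proposition 5.1

Write $t=t_n$, $h=\log(1+\rho)$ and $k_*=\lceil(\log t)/h\rceil$. For $w\in(0,1]$ define

$$v(w)=\begin{cases}w^2&\text{if }r<2,\\ w^2/\log(e/w)&\text{if }r=2,\\ w^r&\text{if }r>2.\end{cases}\tag{2}$$

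Since $\rho^{k_*}=\Theta(t^{-b})$, the definition of $t_n$ gives

$$t\le e^{hk_*}\le2t,\qquad n\rho^{k_*}\,v(1/t)=\Theta(1).\tag{3}$$

Willie's $i$-th job has arrival time $A_i$, departure time $D_i$ and size $\sigma_i$. Let $K_i$ be the level just after $A_i$, and let $\sigma$ be a generic variable with pdf $g_1$.

### 7.1 Proof of (a)

Fix $\delta\in(0,1)$. Use IBLQ with level $k_*$, $m=m(k_*)$ and $q=\delta t/m$. By Section 4.1, Alice is exposed with probability at most $mq\,e^{-hk_*}\le\delta$.

Consider an auxiliary system in which a job that Alice would insert behind Willie's job $i$ is instead added to the size of his job $i+1$. Unless she is exposed, it gives Willie the same observation as the real system.

The auxiliary observation is a fixed function of three independent inputs:

- the arrival process;
- a list of $m$ iid sizes, used in order for the successors of the first $m$ marked jobs;
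- a list of iid sizes with pdf $g_1$, used for all other jobs.

The sizes in the first list have pdf $g_1(1+q\psi)$, where

$$\psi(x)=\frac{(g_1*g_2)(x)}{g_1(x)}-1=\mu_2\int_0^xe^{(\mu_1-\mu_2)u}\,du-1.$$

The case $q=0$ is $H_0$.

If $r<2$, then $\mathbb E\psi(\sigma)^2<\infty$. If $r\ge2$, then $|\psi(x)|\le Ce^{(\mu_1-\mu_2)x}$, so $\mathbb P(|\psi(\sigma)|>y)\le Cy^{-r/(r-1)}$. Integrating this tail gives

$$\mathbb E\min\big(q^2\psi(\sigma)^2,q|\psi(\sigma)|\big)\le C\begin{cases}q^2&\text{if }r<2,\\ q^2\log(e/q)&\text{if }r=2,\\ q^{r/(r-1)}&\text{if }r>2.\end{cases}\tag{4}$$

By (3), $m$ has order $t^2$, $t^2\log t$ and $t^r$ in the three cases. So $m$ times the right side of (4) is at most $C\delta$ for large $n$. Lemma 6.1 yields $T_V\le\delta+C\sqrt\delta$.

Willie can observe whether at least $m$ marked arrivals occur. By (F1), this happens under $H_1$ with probability at least $1-T_V-o(1)$. On that event Alice uses all $m$ of her coin tosses. With probability $1-o(1)$, at least $\delta t/2$ of these tosses call for an insertion. Taking $\delta$ small proves (a). ∎

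### 7.2 Willie's detector

Let $M$ be the number of Willie jobs in the first $n$ W-BPs. His reconstructed service times are $S_i=D_i-\max(A_i,D_{i-1})$, with $D_0=0$. He gives each of them a score taken from the following family. The proof is in Appendix A.

**Lemma 7.1.** *There are $\theta_0>0$ and nondecreasing functions $\varphi_w:[0,\infty)\to[0,1]$, $w\in(0,1]$, with the following property. If $B\ge1$ and $Y$ is a sum of $B$ independent Alice job sizes, independent of $\sigma$, then*

$$\mathbb E\varphi_w(\sigma)^2\le Cv(w),\qquad \mathbb E[\varphi_w(\sigma+Y)-\varphi_w(\sigma)]\ge c\min(1,we^{\theta_0B}).$$

The weight $w$ should be large wherever Alice runs little risk of exposure. This is so behind a long queue of Willie jobs. It is also so behind many of her own jobs, which Willie cannot see. He therefore uses the preceding reconstructed service times as evidence of those jobs. Set

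$$\kappa=\frac{\log(1+\lambda/\mu_2)}{h},\quad \Lambda=2\mu_2(\kappa+1),\quad \zeta=\frac1{\mu_1}-\frac{1/\rho-1}{2\Lambda},\quad\alpha=\log\frac1\rho .$$

For a small $\theta>0$ define

$$Z_i=\max_l\Big\{\theta(K_i-k_*)-\alpha(k_*-K_l)^++\theta\Lambda\sum_{u=l+1}^i(S_u-\zeta)\Big\},\tag{5}$$

where $l\le i$ ranges over the Willie jobs in the same W-BP as job $i$. Let $w_i=\min(1,e^{Z_i}/t)$ and $\bar\varphi_w=\mathbb E\varphi_w(\sigma)$, and put

$$V=\sum_{i<M}v(w_i),\qquad F=\sum_{i<M}\big(\varphi_{w_i}(S_{i+1})-\bar\varphi_{w_i}\big).$$

**Lemma 7.2.** *If $\theta>0$ is a small enough constant, then $\mathbb E_0[V]\le C$.*

The proof is in Appendix B. Fix such a $\theta\le\min(1,\theta_0)$. For a constant $\Gamma$, Willie raises an alarm if any of the following occurs:

- Alice is exposed;
- a W-BP lasts longer than $t/(2\mu_2)$;
- $V>\Gamma$ or $F>\Gamma$.

### 7.3 Proof of (b)

*Slot $i$* is the interval $[A_i,\min(A_{i+1},D_i))$. Let $B_i$ be the number of jobs Alice inserts in it and $Y_i$ their total size. Call the slot *occupied* if $B_i>0$. She is exposed if she inserts outside the slots, or if an occupied slot has $D_i<A_{i+1}$. So when no alarm is raised,

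$$N=\sum_{i<M}B_i,\qquad S_{i+1}=\sigma_{i+1}+Y_i\quad(i<M).\tag{6}$$

Draw Alice's job sizes in order from an iid list. Let $\mathcal G_i$ be generated by Willie's whole arrival process, Alice's private randomness, and the sizes of all jobs up to and including Willie's job $i$ in FIFO order. These determine the history up to time $D_i$. Hence $B_i$, $w_i$ and the event $\{i<M\}$ are $\mathcal G_i$-measurable. Given $\mathcal G_i$, all later sizes are independent and have their original laws.

*Step 1: false alarms.* Define $F^\circ$ as $F$ with $\sigma_{i+1}$ in place of $S_{i+1}$, keeping the same weights $w_i$. Under any policy its terms are martingale differences with conditional variances at most $Cv(w_i)$. Stop just before the partial sum of the $v(w_i)$ exceeds $\Gamma$. Chebyshev's inequality gives

$$\mathbb P(M<\infty,\ V\le\Gamma,\ |F^\circ|>\Gamma)\le C/\Gamma.\tag{7}$$

Under $H_0$ we have $F=F^\circ$. So (7), Lemma 7.2 and (F3) give $P_{FA}\le C/\Gamma+o(1)$. Choose $\Gamma$ so that $P_{FA}$ and the bound in (7) are both at most $\delta$.

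From now on we work on the event that no alarm is raised. We discard five events of probability at most $\delta$ each, the first being the event in (7).

*Step 2: two bounds on the occupied slots.* Let $X_i=\varphi_{w_i}(\sigma_{i+1}+Y_i)-\varphi_{w_i}(\sigma_{i+1})$, which lies in $[0,1]$ and is $\mathcal G_{i+1}$-measurable. By (6), $\sum_{i<M}X_i=F-F^\circ\le2\Gamma$. Lemmas 6.2 and 7.1 show that, after discarding a second event,

$$\sum_{i<M,\ B_i>0}\min\big(t,e^{Z_i+\theta B_i}\big)\le C_\delta t.\tag{8}$$

Let $J_i$ be the number of jobs Alice inserts in earlier slots of the same W-BP, and set $U_i=k_*-K_i-\kappa J_i$. Consider the moment of her first insertion in slot $i$, and suppose she has not yet been exposed. At most $K_i$ Willie jobs and $J_i$ Alice jobs remain to be completed up to and including job $i$. Given the history she has observed, their residual sizes are independent exponentials. The conditional probability that $D_i<A_{i+1}$ is therefore at least

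$$(1+\rho)^{-K_i}(1+\lambda/\mu_2)^{-J_i}=e^{h(U_i-k_*)}\ge e^{hU_i}/(2t).$$

Whether $D_i<A_{i+1}$ is known by the time the next slot begins. Apply Lemma 6.2 with $x=0$ to the indicators of these events, along the successive occupied slots and with the filtration of Alice's observed history. After discarding a third event,

$$\sum_{i<M,\ B_i>0}e^{hU_i}\le C_\delta t.\tag{9}$$

*Step 3: active busy periods.* Call a W-BP *active* if it contains an occupied slot, and let $l$ be its first occupied slot. If $K_l\ge k_*$, then $Z_l\ge0$. Otherwise $U_l>0$. In either case slot $l$ contributes at least $1$ to (8) or to (9). Hence there are at most $n_1=\lceil C_\delta t\rceil$ active W-BPs.

For an active W-BP, let $\tau_1,\tau_2,\ldots$ be Alice's list of sizes, starting with her first job in slot $l$. Define

$$\Delta=\sup_{j\ge0}\sum_{u=1}^j(\zeta-\sigma_{l+u})+\sup_{j\ge0}\sum_{u=1}^j\Big(\frac1{2\mu_2}-\tau_u\Big).$$

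For each successive active W-BP, $l$ is a stopping time of $(\mathcal G_i)$. Given $\mathcal G_l$, both sums are random walks with negative drift and steps bounded above. So $\mathbb E[\Delta\mid\mathcal G_l]\le C$. By Markov's inequality, after discarding a fourth event, the sum of $\Delta$ over the first $n_1$ active W-BPs is at most $C_\delta t$.

By a Chernoff bound, the probability that one of these W-BPs has $\tau_1+\dots+\tau_{\lceil t\rceil}\le t/(2\mu_2)$ is at most $n_1e^{-ct}\le\delta$. Discard this fifth event. Since no W-BP lasts longer than $t/(2\mu_2)$, each now contains fewer than $t$ Alice jobs.

*Step 4: counting jobs.* Take an active W-BP with first occupied slot $l$ and last occupied slot $i$. It contains $N'=J_i+B_i<t$ Alice jobs. By (6),

$$\sum_{u=l+1}^i(S_u-\zeta)\ge\frac{J_i}{2\mu_2}-\Delta .$$

Use this $l$ in (5). Since $U_l=k_*-K_l$ and $\Lambda/(2\mu_2)=\kappa+1$,

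$$Z_i\ge\theta J_i-\theta U_i-\alpha U_l^+-\theta\Lambda\Delta .$$

Add $\theta B_i$ to both sides, and use $x^+\le e^x$ and $\theta N'<t$. This gives

$$\theta N'\le\min\big(t,e^{Z_i+\theta B_i}\big)+\frac\theta he^{hU_i}+\frac\alpha he^{hU_l}+\theta\Lambda\Delta .$$

Sum over the active W-BPs. By (8), (9) and Step 3, $N\le C_\delta t$. Then (1) gives $\mathbb P(N>C_\delta t)\le T_V+6\delta$, which is (b) after renaming $\delta$.

Part (a), together with part (b) for $\delta<1-2\epsilon$, gives $T_\epsilon(n)=\Theta(t_n)$. ∎

## 8 Proof of Proposition 5.2

Write $s=s_n$, and note that $\ell=o(s)$ and $s=o(\log n)$.

Besides real time we use the *service clock*, which runs at speed $1/(k+j)$. On this clock each job stays for a time equal to its size, and Willie's jobs arrive at rate $\lambda(k+j)$. We may thus regard every job present as giving birth to Willie jobs at rate $\lambda$. Between insertions the generator on this clock is

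$$\begin{aligned}\mathcal Af(k,j)={}&\lambda(k+j)[f(k+1,j)-f(k,j)]+\mu_1k[f(k-1,j)-f(k,j)]\\&+\mu_2j[f(k,j-1)-f(k,j)].\end{aligned}$$

In real time it is $\mathcal A/(k+j)$.

### 8.1 Proof of (a)

For a small constant $c_0$, take

$$k_0=\lfloor c_0s/\ell\rfloor,\qquad R=\begin{cases}\lceil\sqrt{\log n}\,\rceil&\text{if }a\le1,\\ \lceil(\log n/\ell)^{1-\gamma}\rceil&\text{if }a>1.\end{cases}$$

Both $\log R$ and $\log(R/k_0)$ are $\Theta(\ell)$. When $a>1$ this uses $\gamma<1/2$.

**Lemma 8.1.** *If $c_0$ is small enough, a release phase succeeds with probability $\pi\ge R^{-1/2}$ when $a\le1$, and with probability $\pi\ge c$ when $a>1$.*

The proof is in Appendix C. Fix such a $c_0$, and let $W=(\log n)/(8\mu_1)$.

**Lemma 8.2.** *There is $c_1>0$ such that, with probability at least $1-e^{-c_1s}$, an attack succeeds before Alice has received $W$ units of service in it.*

*Proof.* In a hold phase the level rises at rate $\lambda$ and falls at rate at most $\lambda\xi$, where $\xi=2k_0/(\rho R)\le1/4$. So $\xi^k$ is a supermartingale. The phase therefore ends in exposure with probability at most $\xi^{k_0}\le e^{-cs}$.

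Likewise $2^{-k}e^{\lambda t/4}$ is a supermartingale, where $t$ is the real time since the phase began. Hence the duration $T$ of the phase satisfies $\mathbb Ee^{\lambda T/4}\le2^{k_0}$.

Alice receives at most $T$ units of service in the hold phase. In the release phase she receives at most the sum of $R$ independent residual sizes with pdf $g_2$. Let $\vartheta=\min(\lambda/4,\mu_2/2)$. Given the observed past, her service $X$ in one round then satisfies $\mathbb Ee^{\vartheta X}\le2^{k_0+R}\le4^R$.

Consider the first $m_0=\lfloor c_2(\log n)/R\rfloor$ rounds. If $c_2$ is small, her total service in them reaches $W$ with probability at most $4^{Rm_0}e^{-\vartheta W}\le n^{-c}$. So the conclusion of the lemma fails with probability at most

$$m_0e^{-cs}+n^{-c}+e^{-\pi m_0}.$$

Here $\log m_0=O(\ell)$. By Lemma 8.1, $\pi m_0\ge cs$ when $a>1$, and $\pi m_0\ge c(\log n)^{1/4}\ge s$ when $a\le1$. ∎

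Now use HR with $m=m(k_0)=n^{1-o(1)}$ and $q=e^{c_1s/2}/m$. Consider an auxiliary system in which an attack is ended, and Alice's jobs are deleted, as soon as the level reaches $0$ or her service in that attack reaches $W$. By Lemma 8.2, the real and auxiliary systems differ with probability at most $mqe^{-c_1s}\to0$.

Let $P$ be the law under $H_0$ of the path of the level, from its first visit to $k_0$ until the end of the W-BP. Let $Q$ be the law of this path under an attack in the auxiliary system. The identity of a departing Willie job carries no further information, since under both laws it is uniform among his jobs present.

Condition on Alice's list of job sizes. Her share $y(t)=j/(k+j)$ of the server is then determined by the past of the level, and Willie's departures have intensity $\mu_1(1-y(t-))$. By the likelihood ratio formula for point processes [2, Chapter VI], the conditional density of the path with respect to $P$ is

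$$\prod_{\text{Willie departures }t}\big(1-y(t-)\big)\,\exp\Big(\mu_1\int y(t)\,dt\Big)\le e^{\mu_1W}=n^{1/8}.$$

Averaging over the sizes gives $dQ/dP\le n^{1/8}$.

The auxiliary observation is built from $m$ iid paths with law $(1-q)P+qQ$ and from independent inputs whose law does not depend on $q$. By Lemma 6.1, its squared total variation distance from $H_0$ is at most $mq^2n^{1/4}=n^{-3/4+o(1)}$. Thus $T_V\to0$.

As in Section 7.1, (F1) shows that with probability tending to one Alice uses all $m$ coin tosses and makes at least $e^{c_1s/2}/2$ attacks. Each attack inserts at least one job. ∎

### 8.2 Proof of (b)

Let $L=C_1\log n$. Willie raises an alarm if Alice is exposed, if the level exceeds $L$, or if a W-BP lasts for time $L$ or more. By (F2) and (F3), we can fix $C_1$ so that $P_{FA}\to0$.

The next lemma limits how fast Alice can clear her jobs while the level stays high. Its proof is in Appendix D.

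**Lemma 8.3.** *There are an integer $k_1=O(s/\ell)$ and a positive decreasing function $\eta$ on $[k_1,\infty)$, with $\eta(L)\ge e^{-Cs}$, such that $\Psi(k,j)=1-e^{-j\eta(k)}$ satisfies*

$$\mathcal A\Psi(k,j)\ge-\frac{Cs}{L}(k+j)\Psi(k,j)\qquad\text{for }k_1<k\le L,\ j\ge1.$$

**Lemma 8.4.** *Under any policy, given the history at Alice's first insertion in a W-BP, an alarm is raised by the end of that W-BP with probability at least $e^{-Cs}$.*

*Proof.* We treat three kinds of state with $j\ge1$ and $1\le k\le L$. Each bound holds whatever Alice does afterwards.

(i) Suppose $j>L^2$. Her jobs leave at rate at most $\mu_2$. So with probability at least $1-\mu_2/L\ge1/2$, she has jobs present throughout the next $L$ time units. Then either she is exposed or the W-BP is too long.

(ii) Suppose $k\le k_1$. While $j\le L^2$, Willie's jobs leave at rate at least $\mu_1/(1+L^2)$. His arrivals and her departures together have rate at most $\lambda+\mu_2$. So with probability at least $c/L^2$, a Willie job leaves or $j$ exceeds $L^2$ before either of those events occurs. After at most $k_1$ repetitions she is exposed or case (i) applies. The alarm probability is thus at least $\frac12(c/L^2)^{k_1}\ge e^{-Cs}$.

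(iii) Suppose $k_1<k\le L$. Let $t$ be the real time from now. Stop when $j=0$, $k=k_1$, $k>L$ or $t=L$. Insertions can only increase $\Psi$. By Lemma 8.3, $e^{Cst/L}\Psi$ is therefore a bounded submartingale up to this stopping time.

Its initial value is at least $1-e^{-\eta(L)}$. Moreover $\Psi\le1$, and $\Psi=0$ when $j=0$. So the process stops with $j\ge1$ with probability at least $e^{-Cs}$. At that moment either an alarm has been raised or case (ii) applies. ∎

Let $p=e^{-Cs}$ be the bound of Lemma 8.4, and let $n_2=\lceil p^{-2}\rceil$. The probability that Alice inserts jobs in $n_2$ or more W-BPs without an alarm is at most $(1-p)^{n_2}\to0$.

If no alarm is raised, each of her jobs leaves within time $L$ of her first insertion in its W-BP. The expected number of her departures in the first $n_2$ such intervals is at most $\mu_2Ln_2$. By Markov's inequality, $\mathbb P(N>L^2n_2,\ \text{no alarm})\to0$ uniformly over policies. Since $L^2n_2\le e^{Cs}$, (1) proves (b).

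Parts (a) and (b) together give $\log T_\epsilon(n)=\Theta(s_n)$. ∎

## 9 Proof of Proposition 5.3

Use the detector of Section 8.2. Let $k_2=\lceil\lambda/\nu\rceil+1$, and let $f(k)=(k-\lambda/\nu)^{-a}$ for $k\ge k_2$. By convexity, for $k>k_2$,

$$\lambda(k+1)[f(k+1)-f(k)]+\mu_1k[f(k-1)-f(k)]\ge(\lambda-\nu k)f'(k)=\mu_2f(k).$$

Hence $jf(k)$, started with $j=1$, is a submartingale with values in $[0,1]$ until Alice's job leaves or the level reaches $k_2$. A job inserted at a level $k\in(k_2,L]$ is therefore still present at level $k_2$ with probability at least $f(k)\ge L^{-a}$.

From a level at most $k_2$, all of Willie's jobs leave before any other event with probability at least $c$. So each successive job of Alice causes an alarm with conditional probability at least $cL^{-a}$. It follows that

$$\mathbb P(N>x,\ \text{no alarm})\le\exp(-cxL^{-a}).$$

Take $x$ to be a large multiple of $L^a$ in (1). ∎

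## 10 Concluding remarks

For exponential service times, a busy/idle monitor lowers the exponent of covert cycle stealing under FIFO but leaves it positive. Under PS the same monitor makes the throughput subpolynomial at all rates. The two disciplines give Willie the same queue length process when Alice is absent, so he gains this protection from PS without increasing his mean response time.

The FIFO result is tight up to a constant factor. The PS result is tight only up to a constant factor in $\log T_\epsilon(n)$, and we have not found that constant. General service times, and an Alice who sees job sizes, remain open.

## Appendix A: Proof of Lemma 7.1

The variable $\mu_2Y$ has the Gamma law with shape $B$. The probability $\mathbb P(\mu_2Y>B)$ is positive and tends to $1/2$ as $B\to\infty$, so it is at least $c$ for all $B$. For $x\ge B$,

$$\mathbb P(\mu_2Y>x)\ge e^{-x}\frac{x^{B-1}}{(B-1)!}\ge e^{-x}\frac{B^B}{B!}\ge2^{B-1}e^{-x}.$$

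Thus, for all $x\ge0$,

$$\mathbb P(\mu_2Y>x)\ge c\min(1,2^Be^{-x}).\tag{10}$$

**Case $r>2$.** Let $\varphi_w(x)=\mathbf 1\{\mu_2x>\log(e/w)\}$. Then $\mathbb E\varphi_w(\sigma)^2=(w/e)^r$. By (10), the mean increment is at least

$$\mathbb P(\mu_2\sigma\le1)\,\mathbb P\big(\mu_2Y>\log(e/w)\big)\ge c\min(1,w2^B).$$

In the other two cases we take $\varphi_w(x)=\min(1,w'e^{\xi x})$, with $w'\le1/4$ and a constant $\xi>0$. Restricting to the event $e^{\xi\sigma}\le2$ gives

$$\mathbb E[\varphi_w(\sigma+Y)-\varphi_w(\sigma)]\ge c\,\mathbb E\min\big(\tfrac12,\,w'(e^{\xi Y}-1)\big).\tag{11}$$

**Case $r<2$.** Take $w'=w/4$ and $\xi=\mu_1/4$. Then $\mathbb E\varphi_w(\sigma)^2\le w^2/8$. Restricting further to $\mu_2Y>B$ shows that (11) is at least $c\min(1,we^{rB/4})$.

**Case $r=2$.** Take $w'=w/(4\log(e/w))$ and $\xi=\mu_2$. Then

$$\mathbb E\varphi_w(\sigma)^2=w'^2\big(1+2\log(1/w')\big)\le Cv(w).$$

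Let $x_1=\log(1+1/(2w'))$. Then $x_1>1$, $w'e^{x_1}\ge1/2$ and $w'x_1\ge cw$. By (10), the expectation on the right of (11) is

$$\int_0^{x_1}w'e^x\,\mathbb P(\mu_2Y>x)\,dx\ge c\int_0^{x_1}w'\min(e^x,2^B)\,dx .$$

If $2^B\le e^{x_1/2}$, the interval $[x_1/2,x_1]$ contributes at least $cw2^B$. Otherwise $2^{B/2}\ge cx_1$, and the interval $[x_1-1,x_1]$ contributes at least $c\min(1,w'2^B)\ge c\min(1,w2^{B/2})$. ∎

## Appendix B: Proof of Lemma 7.2

Let $\beta=\max(2,r)$. We first check that

$$v(w_i)\le\big(e^{\beta Z_i}+e^{(\beta+1)Z_i}\big)\,v(1/t).\tag{12}$$

This is immediate from (2) unless $r=2$ and $Z_i>0$. In that case let $z=\min(Z_i,\log t)$. Since $1+\log t\le(1+z)(1+\log t-z)$, we have $v(w_i)\le(1+z)e^{2z}v(1/t)$, and (12) follows.

By (3) and (12), it suffices to show that $\mathbb E_0\sum_{i\le M}e^{pZ_i}\le Cn\rho^{k_*}$ for $p\in\{\beta,\beta+1\}$.

Condition on the observed history at time $A_l$. Under $H_0$, the variables $S_{l+1},S_{l+2},\ldots$ are iid with pdf $g_1$. While the W-BP lasts, $K_{l+j}-K_l$ follows a random walk with steps $1-G$. Here $G$ is the number of points of a rate $\mu_1$ Poisson process in one interarrival time, so it is geometric with mean $1/\rho$. By the Cauchy–Schwarz inequality, the conditional expectation of

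$$\exp\Big(p\theta(K_{l+j}-K_l)+p\theta\Lambda\sum_{u=l+1}^{l+j}(S_u-\zeta)\Big)\,\mathbf 1\{l\text{ and }l+j\text{ are in the same W-BP}\}$$

is at most $\chi^{j/2}$, where

$$\chi=\mathbb Ee^{2p\theta(1-G)}\;\mathbb Ee^{2p\theta\Lambda(\sigma-\zeta)}=1-p\theta(1/\rho-1)+O(\theta^2).$$

Choose $\theta$ so small that $\chi<1$ and $\rho e^{p\theta}<1$ for both values of $p$. Bound $e^{pZ_i}$ by the sum over $l$ of the corresponding exponentials in (5). Sum first over $j=i-l$, and then over $l$ using (F2). This gives

$$\mathbb E_0\sum_{i\le M}e^{pZ_i}\le Cn\sum_{k\ge1}\rho^{k-1}e^{p\theta(k-k_*)}\rho^{\,p(k_*-k)^+}\le Cn\rho^{k_*},$$

because the terms decrease geometrically on both sides of $k_*$. ∎

## Appendix C: Proof of Lemma 8.1

Run the process on the service clock from $(k,j)=(2k_0,R)$, with no insertions and no stopping. Let $u_i=i/(2\mu_1)$. Choose the integer $I$ so that

$$x:=Re^{-\mu_2u_I}\in[x_0,\ x_0e^{\mu_2u_1}).$$

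Here $x_0$ is a large constant if $a>1$, and $x_0=\frac15e^{-\mu_2u_1}\log R$ if $a\le1$. In both cases $I=\Theta(\ell)$. The release phase succeeds if $j(u_I)=0$ and $k>k_0$ throughout $[0,u_I]$.

*Alice's jobs.* The event $j(u_I)=0$ has probability $(1-x/R)^R\ge e^{-2x}$. Condition on it. For $1\le i<I$, the variable $j(u_i)$ is then binomial with mean at least $(1-e^{-\mu_2u_1})Re^{-\mu_2u_i}$. By Chebyshev's inequality and a geometric sum, all these variables exceed half their means with probability at least $1-C/x\ge3/4$. Since $j$ is nonincreasing, in that case

$$j(u)\ge cRe^{-\mu_2u}\qquad(0\le u\le u_{I-1}).\tag{13}$$

Fix a path of $j$ satisfying (13).

*Willie's jobs.* The Willie jobs born to Alice's jobs form a Poisson process of intensity $\lambda j(u)$. Each founds an independent linear birth and death family, with birth rate $\lambda$ and death rate $\mu_1$. By Kendall's formula [6], such a family is alive at age $u$ with probability

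$$\frac{\nu e^{-\nu u}}{\mu_1-\lambda e^{-\nu u}}\ge(1-\rho)e^{-\nu u}.$$

For $1\le i<I$, let $X_i$ count the families founded before $u_i$ and alive at $u_{i+1}$. Then $k\ge X_i$ throughout $[u_i,u_{i+1}]$. By (13), $X_i$ is Poisson with mean at least $cRf(u_i)$, where

$$f(u)=\int_0^ue^{-\mu_2y-\nu(u-y)}\,dy .$$

For $u_1\le u\le u_I$ we have the following bounds.

- If $a<1$, then $f(u)\ge ce^{-\mu_2u}$, so $Rf(u)\ge cx\ge c\ell$.
- If $a=1$, then $f(u)=ue^{-\mu_2u}\ge c\,u_Ie^{-\mu_2u_I}$, so $Rf(u)\ge cxu_I\ge c\ell^2$.
- If $a>1$, then $f(u)\ge ce^{-\nu u}\ge c(x/R)^{1/a}$, so $Rf(u)\ge cR^{1-1/a}\ge c(\log n/\ell)^\gamma$.

In every case the mean of $X_i$ is at least $cs/\ell$, with $c$ independent of $c_0$. Choose $c_0$ so that this is at least $2k_0$. Since $k_0=\Omega(\ell)$, the probability that some $X_i\le k_0$ is at most $Ie^{-ck_0}=o(1)$.

Finally, each of the $2k_0$ initial Willie jobs is still present at time $u_1$ with probability $e^{-1/2}>1/2$, independently. So $k>k_0$ on $[0,u_1]$ with probability $1-o(1)$.

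Altogether $\pi\ge e^{-2x}/2$. If $a>1$, this is bounded below by a constant. If $a\le1$, it is at least $R^{-2/5}/2\ge R^{-1/2}$. ∎

## Appendix D: Proof of Lemma 8.3

Let $k_1=\lceil C_0s/\ell\rceil$. If $a>1$, take $C_0=1$ and $R_1=k_1^{a/(a-1)}=\Theta(L/s)$. If $a\le1$, take $R_1=L$. In that case $C_0\ge1$ is chosen at the end, and no other constant depends on it. In all cases $1/R_1\le Cs/L$. It therefore suffices to prove

$$-\mathcal A\Psi\le C(k+j)\Psi/R_1.\tag{14}$$

*The function $\eta$.* For real $k\ge k_1$ define

$$d(k)=\begin{cases}1/a-1&\text{if }a<1,\\ 1/\ell&\text{if }a=1,\\ (k/R_1)^\gamma&\text{if }a>1,\end{cases}$$

$$D(k)=\frac ak\Big(1+\frac{k_1}k+d(k)\Big),\qquad \eta(k)=\frac12\exp\Big(-\int_{k_1}^kD(y)\,dy\Big).$$

The function $D$ is decreasing and satisfies $1/k\le D(k)\le1/2$. Hence $\eta$ is decreasing and convex, and $\eta(k)\le k_1/(2k)$. For $k\le L$, integration gives

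$$\eta(k)\ge\begin{cases}c\,k_1/k&\text{if }a\le1,\\ c\,(k_1/k)^a\exp\big(-C(k/R_1)^\gamma\big)&\text{if }a>1.\end{cases}\tag{15}$$

In particular $\eta(L)\ge e^{-Cs}$.

*The generator.* Fix $k_1<k\le L$ and $j\ge1$. Write $\eta,D,d$ for their values at $k$, and let $z=j\eta$. By convexity,

$$j\big(\eta(k)-\eta(k+1)\big)\le zD\le j\big(\eta(k-1)-\eta(k)\big).$$

Therefore

$$-e^z\mathcal A\Psi\le\mu_2j(e^\eta-1)+\lambda(k+j)(e^{zD}-1)+\mu_1k(e^{-zD}-1).$$

We use $e^\eta-1\le\eta(1+k_1/k)$, and, for $x\ge0$, the bounds $e^x-1\le x+x^2e^x$ and $e^{-x}-1\le-x+x^2$. Since $\nu kD=\mu_2(1+k_1/k+d)$, we obtain

$$-\mathcal A\Psi\le ze^{-z}\big[-\mu_2d+\lambda jD+C(k+j)zD^2e^{zD}\big].\tag{16}$$

Drop the negative term, and use $D\le1/2$ and $z(1+z)e^{-z/4}\le C(1-e^{-z})$. This gives the cruder bound

$$-\mathcal A\Psi\le C(k+j)\,De^{-z/4}\,\Psi.\tag{17}$$

**Case $k>R_1$.** This occurs only when $a>1$. Here $D\le3a/R_1$, so (17) gives (14).

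In the two remaining cases $k\le R_1$, so $d\le C$ and $D\le C/k$. Let $c_3$ be a small constant.

**Case $k\le R_1$ and $j\le c_3dk$.** Then $z\le j\le k$ and $zD\le1$. The bracket in (16) is at most $-\mu_2d+Cj/k$, which is negative when $c_3$ is small. So (14) holds.

**Case $k\le R_1$ and $j>c_3dk$.** By (15),

$$z\ge c_3dk\eta\ge\begin{cases}c\,k_1&\text{if }a<1,\\ c\,k_1/\ell&\text{if }a=1,\\ c\,(R_1/k)^{a-1-\gamma}&\text{if }a>1,\end{cases}$$

where the last line uses $k_1^a=R_1^{a-1}$.

If $a\le1$, then $z\ge cC_0\ell$. We choose $C_0$ so that this is at least $4\log L$, and then $e^{-z/4}\le1/R_1$. If $a>1$, then $a-1-\gamma>0$, so $e^{-z/4}\le Ck/R_1$. Either way $De^{-z/4}\le C/R_1$, and (17) gives (14). ∎
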